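# THE PRICE OF COUNTY AUTONOMY IN POST-ELECTION AUDITS

Claude

*Autonomous unpublished manuscript*

A contest that spans many counties is easiest to audit if each county can decide from its own sample when to stop. The published way to allow that tests every county at the full significance level $\alpha$, which multiplies the work by roughly the number of counties. This paper replaces that multiplier by an absolute constant, using an audit that is conservative whatever the errors are. Efficiency is studied for sampling with replacement, with taints (errors as fractions of their bounds) in $[-1,1]$, an outcome-changing mean taint in $[0,1/2]$, and a correct forecast of the distribution of taint in each county. In that setting the expected sample size is less than 9 times that of the best coordinated audit given the same forecast, for every $\alpha$ and for counties of any number and size. For ballot polling, the ratio tends to 1 as the margin shrinks with within-county variability held fixed. For rare all-or-nothing errors spread evenly over many equal counties, the limiting price of autonomy is found exactly. It lies strictly between 1 and 1.3; evaluated numerically, its largest value is 1.159.

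**1. Introduction.** Statewide contests are counted by counties, and counties have their own staff, equipment and calendars. An audit is much simpler to administer if a county that has finished can go home. Call an audit *autonomous* if each county decides when to stop using only its own sample, and the outcome is confirmed when all have stopped.

Stark (2008, Section 4.2.2) gives such an audit. If the outcome is wrong, some county holds at least its proportional share of the error needed to change it. So it suffices for every county to test its share at level $\alpha$. Stark notes that with $C$ counties this can take about $C$ times as much counting as an unstratified audit. Lindeman et al. (2018, Section 4.1) let two strata divide the tolerable error unequally, but each is still tested at level $\alpha$ or less.

Progress since 2008 has come from coordination. Higgins, Rivest and Stark (2011), Ottoboni et al. (2018), Spertus and Stark (2022) and Spertus, Sridhar and Stark (2024) pool the evidence from all strata and maximize a $P$-value over allocations of error. In those methods, whether one county may stop depends on what the others find.

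How much of the factor $C$ is really due to autonomy? Must the loss grow with the number of counties, or with the confidence required? Is there any loss at all?

This paper answers those questions in the model of Section 2, which counts draws with replacement and measures workload under a forecast supplied in advance. There is an autonomous audit whose workload is within an absolute constant of that of every coordinated audit, and within a factor tending to 1 in two regimes of practical interest (Claims 2 and 3). Autonomy is not free, however. Claim 4 finds its exact limiting price when errors are rare and all-or-nothing and there are many equal counties.

The idea is to stop asking each county for strong evidence about itself. Each county gets an allowance for error, and part of the margin is held in reserve. A county need only ensure that its chance of passing falls exponentially, at a rate common to all counties, in the amount by which it exceeds its allowance. The exponents then add, however the error is distributed.

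The tools are old. Claim 1 is a form of the ballot theorem [Dvoretzky and Motzkin (1947), Takács (1967)] combined with a queueing bound of Kingman (1962). The lower bounds start from Wald's (1945) change of measure. Inspecting lightly and following up on each defect goes back to Dodge (1943), and mixing many short tests with a few long ones resembles Levin's strategy in property testing [Goldreich (2014)]. The cost of isolated stopping in a related estimation problem is studied in *The price of local stopping in distributed mean estimation* (2026). What appears to be new is the audit built from these tools, its near-optimality, and the matching bounds in Claim 4.

**2. Assumptions and notation.** Each item $p$, a precinct or a ballot, has a known bound $u_p>0$ and an unknown *taint* $x_p\in[-1,1]$. A *draw* from a county selects one of its items with probability proportional to $u_p$ and reveals the taint. Other symbols are collected in Table 1.

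TABLE 1
*Notation*

| | |
|---|---|
| $C$ | number of counties |
| $W_c$ | share of $U\equiv\sum_p u_p$ that belongs to county $c$ |
| $P_c,\ \theta_c$ | true distribution of a draw from county $c$, and its mean |
| $\mu,\ \nu$ | mean taint needed to change the outcome; $\nu\equiv1-\mu$ |
| $\alpha,\ L$ | significance level, in $(0,1)$; $L\equiv\log(1/\alpha)$ |
| $Q_c,\ \varepsilon_c,\ \sigma_c$ | forecast of $P_c$, its mean and its standard deviation |
| $\Delta$ | $\mu-\sum_cW_c\varepsilon_c$, assumed positive |
| $\sigma$ | $\sum_cW_c\sigma_c$ |

The audit tests the null hypothesis

$$\sum_c W_c\theta_c\ge\mu, \tag{1}$$

where $0\le\mu\le1/2$. This covers three standard kinds of audit.

- For precinct audits as in Stark (2008), $x_p=e_p/u_p$, where $e_p$ is the potential overstatement of the margin $M$, and $\mu=M/U$. Stark's bounds $e^+$ give $U\ge2M$ when the cap on the vote in each precinct is at least the reported vote.
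- For ballot-level comparison audits, $x_p$ is half the overstatement on ballot $p$, and $\mu$ is half the margin per ballot.
- For ballot polling of a winner against a loser, $x_p$ is $1$ for a ballot favoring the loser, $-1$ for one favoring the winner and $0$ otherwise, and $\mu=0$.

The model has three further ingredients.

1. Draws are independent and with replacement. Decisions may depend on the taints drawn and on an independent random seed known to all counties.
2. An audit either stops and confirms the outcome, or draws forever. The latter stands for a full hand count.
3. An audit is *conservative* if it confirms with chance at most $\alpha$ for all $(P_c)$ satisfying (1). All distributions of taint, including forecasts, have finite support in $[-1,1]$.

A *coordinated* audit may use everything seen so far to choose the next county and to decide when to stop. This includes unstratified sampling. In an *autonomous* audit, given the seed, each county has a stopping time that depends only on its own draws. A county *passes* if it stops, and the outcome is confirmed if all counties pass.

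The *workload* of an audit is its expected total number of draws when $P_c=Q_c$ for every $c$. Let $w_{\rm coord}$ and $w_{\rm aut}$ be the infima of the workload over conservative audits of the two kinds. Both kinds may be tailored to the forecast, and both must be conservative even if the forecast is wrong. The *price of autonomy* is $w_{\rm aut}/w_{\rm coord}$.

**3. Testing within a county.** Fix an *allowance* $a\in[-1,1)$. A *run* starts by choosing $H$ uniformly from $[0,1-a]$. It then draws taints $X_1,X_2,\dots$ and ends at

$$T\equiv\min\{m\ge1: X_1+\cdots+X_m\le H+am\}.$$

EXAMPLE 1. Let $a=0.01$ and suppose $H=0.305$. If the first taint is 0, the run ends at once. If the first taint is $0.5$ and later taints are 0, the run ends at the twentieth draw. If taints keep arriving at an average rate above $0.01$, it might never end.

Write $z_+=\max(z,0)$, and let $\bar X_m$ be the average of the first $m$ taints.

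CLAIM 1. *Suppose the draws have mean $\theta$ and variance $v$. For every $m\ge1$,*

$$\mathbb P\{T>m\}=\frac{\mathbb E(\bar X_m-a)_+}{1-a}. \tag{2}$$

*Consequently,*

$$\mathbb P\{T=\infty\}=\frac{(\theta-a)_+}{1-a}, \tag{3}$$

*and if $\theta<a$,*

$$\mathbb ET\le1+\frac{v}{2(1-a)(a-\theta)}. \tag{4}$$

Appendix A.1 has the proof.

Equation (3) is what makes autonomy cheap. The chance that a run never ends is proportional to the excess error, whether that error consists of a few large taints or many small ones. So error cannot be hidden by concentrating it in one county or by spreading it over all of them.

**4. Combining the counties.**

4.1. *The procedure.* To *round $\lambda$ at random* is to take $\lfloor\lambda\rfloor+1$ with probability $\lambda-\lfloor\lambda\rfloor$, and $\lfloor\lambda\rfloor$ otherwise. The audit has four steps.

1. Before sampling, choose allowances $a_c\in[-1,1]$ with $\bar a\equiv\sum_cW_ca_c<\mu$. Set $n=L/(\mu-\bar a)$.
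2. County $c$ rounds $nW_c(1-a_c)$ at random and performs that many runs with allowance $a_c$. All roundings and runs are independent.
3. A county passes when all its runs have ended.
4. Confirm the outcome if every county passes. Otherwise, count the whole contest by hand.

Given a forecast, use the allowances

$$a_c=\min\{1,\ \varepsilon_c+\gamma\sigma_c\},\qquad \gamma\equiv\frac{\Delta}{\sigma+\sqrt{\sigma^2+2\nu\Delta}}. \tag{5}$$

CLAIM 2. *For any allowances permitted in step 1 and any $(P_c)$,*

$$\mathbb P\{\text{county }c\text{ passes}\}\le\exp\{-nW_c(\theta_c-a_c)_+\}, \tag{6}$$

*and the audit is conservative. The allowances (5) are permitted, and with them the workload is at most*

$$w_{\rm run}\equiv L\left(1+\frac1{2\gamma^2}\right)\le L\,\frac{2\sigma^2+3\Delta}{\Delta^2}. \tag{7}$$

See Appendix A.2. The number of counties does not appear in (7).

In practice no county has to draw forever. It may abandon its runs at any time, count all its ballots, and pass if and only if $\theta_c\le a_c$. That preserves (6): it cannot help a county with $\theta_c>a_c$, and for any other county the bound is 1. Rounding up in step 2 also preserves (6).

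4.2. *Comparison with coordinated audits.*

CLAIM 3. *For every $\alpha$, every $C$, all county weights and every forecast with $\Delta>0$,*

$$w_{\rm coord}\ge L\max\left\{\frac\nu\Delta,\ \frac{2\sigma^2-4\Delta}{\Delta^2}\right\}, \tag{8}$$

*and*

$$w_{\rm aut}\le w_{\rm run}\le\min\left\{\frac{4.4}{\nu}\,w_{\rm coord},\ \ w_{\rm coord}+\frac{7L}{\Delta}\right\}. \tag{9}$$

*In particular, the price of autonomy is less than 9. Moreover, $w_{\rm run}/w_{\rm coord}\to1$ if $\sigma^2/\Delta\to\infty$, or if $\sigma^2/\Delta\to0$ and $\Delta\to0$. The convergence is uniform in $\alpha$, $C$ and the weights.*

The proof is in Appendix A.3. The first regime describes ballot polling in a close contest, unless the counties are nearly unanimous internally. The second describes comparison audits of close contests with very accurate equipment.

4.3. *The exact price for rare errors.* Between those regimes, autonomy does cost something. For $y>1$, define

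$$r\equiv\frac{y^{y/(y-1)}}{e},\qquad \rho\equiv r(y-\log r), \tag{10}$$

$$J\equiv r(y-1-\log y),\qquad K\equiv\rho-1-\log\rho. \tag{11}$$

Every $\rho>1$ arises from some $y>1$.

CLAIM 4. *Fix $\alpha$ and $y>1$. Suppose there are $C$ counties of equal weight, each forecast to have taint 1 with probability $\varepsilon$ and taint 0 otherwise, and suppose $\mu=\rho\varepsilon$. Then $\varepsilon w_{\rm coord}\to L/K$ as $\varepsilon\to0$, for every $C$, while*

$$\lim_{C\to\infty}\ \liminf_{\varepsilon\to0}\ \varepsilon w_{\rm aut}=\lim_{C\to\infty}\ \limsup_{\varepsilon\to0}\ \varepsilon w_{\rm aut}=\frac LJ. \tag{12}$$

*The limiting price $K/J$ does not depend on $\alpha$, and $1<K/J<1.3$.*

Appendix A.4 gives the proof. The optimum is attained by a variant of the run that has no random offset and discounts the first taint. The lower bound applies to all autonomous audits, including those that use the seed to concentrate effort in a few counties. It comes from placing a uniform background of error in every county and the remainder in one county chosen at random.

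For $\rho\approx1.2$, $2.4$, $6.1$, $40$ and $3700$, the price $K/J$ is about $1.04$, $1.13$, $1.16$, $1.11$ and $1.02$. Numerical evaluation puts its maximum at $1.159$, near $y=3.6$. There the forecast error is about one sixth of the amount needed to change the outcome.

**5. Examples.** The figures below evaluate formulas at $\alpha=0.05$; they are not simulations.

5.1. *A state with 58 equal counties.* Table 2 treats three forecasts, each the same in every county.

TABLE 2
*Expected numbers of draws. The lower bounds come from inequality (13), applied to the state or to each county. The upper bound is (7)*

| Audit and forecast | Any coordinated audit, at least | Runs, at most | Level-$\alpha$ test of $\theta_c\ge\mu$ in each county, at least |
|---|---|---|---|
| Ballot comparison, 1% margin, no errors | 597 | 600 | 34,600 |
| Same, two-vote overstatements on 0.05% of ballots | 891 | 1,061 | 51,700 |
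| Ballot polling, 51% to 49% | 14,977 | 15,274 | 868,000 |

5.2. *The 2006 U.S. Senate contest in Minnesota.* Stark (2008) reports 87 counties, 2,217,818 voters and a margin of 443,196 votes. Take $u_p$ to be twice the number of ballots in precinct $p$, so that $\mu\approx0.0999$. The largest taint found in the actual audit was then about $0.0034$.

With $a_c=0.005$ everywhere, the state performs 31.4 runs on average. If no taint exceeds $0.005$, each run counts one precinct. Even with no errors at all, any conservative audit needs more than 28 draws on average, and separate level-$\alpha$ tests need more than 2,400.

**6. Discussion.**

6.1. *Why hold part of the margin in reserve?* Suppose a conservative autonomous audit is required to confirm with probability one whenever every $\theta_c<\mu$. Consider a county with $\theta_c>\mu$, and give the other counties means just below $\mu$. Then (1) holds and the others pass with probability one, so county $c$ must pass with chance at most $\alpha$.

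Each county is therefore running a level-$\alpha$ test by itself. With identical forecasts, (8) applies to each county separately, by continuity in $\mu$. So the factor $C$ is the cost of letting every county use its entire share of the margin.

6.2. *Wrong forecasts.* A wrong forecast never makes the audit less conservative. If $\theta_c<a_c$ in every county, (4) still bounds the expected work. Otherwise, by (3), the chance that some run never ends is at most $n\sum_cW_c(\theta_c-a_c)_+$. A county above its allowance can thus force a full count although the outcome is right and other counties have room to spare. A coordinated audit could offset the one against the others, and Claim 3 does not measure that advantage.

6.3. *Sampling without replacement.* Suppose the bounds $u_p$ within each county are equal, and each run examines the county's items in its own random order. Equation (2) uses only exchangeability, so it still holds for $m$ up to the number of items. The chance that a run survives the whole county is therefore given by (3); treat such a run as never ending.

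The expectation of a continuous convex function of the sample sum is no larger without replacement than with it [Hoeffding (1963), Theorem 4]. Hence (4) and Claim 2 also persist. The lower bounds are proved only for sampling with replacement. They need not hold when an audit examines a substantial fraction of a county.

**7. Conclusions.** Counties can audit a shared contest without exchanging findings, apart from reporting whether they passed. With sampling with replacement and a correct forecast, this costs at most a constant factor, whatever the number of counties and the significance level. For close contests audited by polling, or by comparison with very accurate equipment, the relative cost is negligible. For rare all-or-nothing errors in many equal counties, the best autonomous audit needs, in the limit, at most about 16% more draws than the best coordinated audit.

## APPENDIX

**A.1. Proof of Claim 1.** Let $z_1,\dots,z_m$ be real numbers, extended periodically, with partial sums $s_0=0,s_1,s_2,\dots$. We first show that

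$$\sum_{i=0}^{m-1}\Big(\min_{1\le k\le m}(s_{i+k}-s_i)\Big)_+=(s_m)_+.$$

If $s_m\le0$, every term vanishes (take $k=m$). If $s_m>0$, let $b_i=\min_{k\ge i}s_k$. Since $s_{k+m}=s_k+s_m$, the $i$th term is $(b_{i+1}-s_i)_+$. That equals $b_{i+1}-b_i$, because $b_i=\min(s_i,b_{i+1})$. The sum telescopes to $b_m-b_0=s_m$.

Now let $S_k=\sum_{i\le k}(X_i-a)$. Cyclic shifts of $(X_1,\dots,X_m)$ have the same distribution, so

$$\mathbb E\Big(\min_{1\le k\le m}S_k\Big)_+=\frac{\mathbb E(S_m)_+}{m}.$$

The event $\{T>m\}$ is the event $\{H<\min_{1\le k\le m}S_k\}$, and the minimum is at most $S_1\le1-a$. Integrating over $H$ gives (2). The law of large numbers and bounded convergence give (3).

Two classical facts about random walks with $S_0=0$ finish the proof. First,

$$\sum_{m\ge1}\frac{\mathbb E(S_m)_+}{m}=\mathbb E\sup_{m\ge0}S_m$$

[Kac (1954), Spitzer (1956)]. Second, if the steps have mean $-g<0$ and variance $v$, then $\mathbb E\sup_{m\ge0}S_m\le v/(2g)$ [Kingman (1962)]. Since $\mathbb ET=1+\sum_{m\ge1}\mathbb P\{T>m\}$, (4) follows.

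**A.2. Proof of Claim 2.** If $R$ is $\lambda$ rounded at random and $0\le q\le1$, then

$$\mathbb E(1-q)^R=(1-q)^{\lfloor\lambda\rfloor}\big(1-(\lambda-\lfloor\lambda\rfloor)q\big)\le e^{-\lambda q}.$$

With (3), this gives (6) when $a_c<1$. When $a_c=1$, (6) is trivial. The counties are independent, so under (1) all pass with chance at most

$$\exp\Big\{-n\sum_cW_c(\theta_c-a_c)\Big\}\le e^{-n(\mu-\bar a)}=\alpha.$$

The number $\gamma$ in (5) solves $2\nu\gamma^2+2\sigma\gamma=\Delta$. Hence

$$\mu-\bar a\ge\Delta-\gamma\sigma=2\gamma^2\Big(\nu+\frac{\sigma}{2\gamma}\Big)>0.$$

Under the forecast, county $c$ makes at most $nW_c\{1-a_c+\sigma_c/(2\gamma)\}$ draws on average. If $a_c<1$ and $\sigma_c>0$, that follows from (4). If $\sigma_c=0$, each run has one draw. If $a_c=1$, there are no runs.

Summing over counties and using $n(1-\bar a)=L+n\nu$, the workload is at most

$$L+n\Big(\nu+\frac\sigma{2\gamma}\Big)\le L+\frac{L}{2\gamma^2}.$$

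Finally, $(\sigma+\sqrt{\sigma^2+2\nu\Delta})^2\le4\sigma^2+4\nu\Delta$, and $\Delta+2\nu\le3$ because $\Delta\le1+\mu$. Together these give the inequality in (7).

**A.3. Proof of Claim 3.** Suppose each $P_c$ charges every point that $Q_c$ charges. Consider an audit that, under the forecast, makes $w_c<\infty$ draws from county $c$ on average. Let $\Lambda$ be the product of the ratios $P_c(x)/Q_c(x)$ over all its draws. By Jensen's inequality and Wald's identity,

$$\mathbb P_P\{\text{stop}\}\ge\mathbb E_Q\Lambda\ge\exp\mathbb E_Q\log\Lambda=\exp\Big\{-\sum_cw_c\,{\rm KL}(Q_c\|P_c)\Big\}, \tag{13}$$

where KL is Kullback–Leibler divergence. So if $(P_c)$ satisfies (1), then $w_{\rm coord}\ge L/\max_c{\rm KL}(Q_c\|P_c)$.

We construct such a $(P_c)$ in two steps: tilt the forecast, then add mass at 1. Fix $\delta\in(0,\Delta]$ with $\delta<\sigma^2/2$, and let $k=\delta/\sqrt{\sigma^2-2\delta}$. If $\sigma_c>0$, let $\kappa_c\in(0,1/2)$ solve $\kappa_c^2\sigma_c^2=k^2(1-2\kappa_c)$. Otherwise let $\kappa_c=0$. Set

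$$P_c'(x)=\{1+\kappa_c(x-\varepsilon_c)\}\,Q_c(x).$$

This is a probability distribution with the same support as $Q_c$, because $x-\varepsilon_c\ge-2$. For $z\ge-2\kappa_c$,

$$z-\log(1+z)=z^2\int_0^1\frac{s\,ds}{1+sz}\le\frac{z^2}{2(1-2\kappa_c)}.$$

Taking $z=\kappa_c(x-\varepsilon_c)$ and averaging over $Q_c$ gives ${\rm KL}(Q_c\|P_c')\le k^2/2$.

The tilt raises the mean in county $c$ by

$$\kappa_c\sigma_c^2=k\big(\sqrt{\sigma_c^2+k^2}-k\big),$$

a convex function of $\sigma_c$. It therefore raises the statewide mean by at least $k(\sqrt{\sigma^2+k^2}-k)=\delta$.

Now let $P_c$ give weight $\nu/(\nu+\Delta-\delta)$ to $P_c'$ and the remaining weight to the point 1. Then $1-\sum_cW_c\theta_c\le\nu$, so (1) holds. The divergence grows by at most $\log\{1+(\Delta-\delta)/\nu\}\le(\Delta-\delta)/\nu$. Thus

$$\frac{L}{w_{\rm coord}}\le\frac{\delta^2}{2(\sigma^2-2\delta)}+\frac{\Delta-\delta}{\nu}. \tag{14}$$

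Omitting the tilt gives $L/w_{\rm coord}\le\Delta/\nu$. Taking $\delta=\Delta$ when $\sigma^2>2\Delta$ gives the rest of (8). The additive bound in (9) and the two limits follow by comparing (7) with (8).

For the multiplicative bound, let $s=\sigma^2/\Delta$. If $s\ge4$, then (7) and (8) give

$$\frac{w_{\rm run}}{w_{\rm coord}}\le\frac{2s+3}{2s-4}\le\frac{11}4.$$

If $s<4$, take $\delta=\sigma^2/4$ in (14), or omit the tilt if $s=0$. That gives $L/w_{\rm coord}\le(\Delta/\nu)(1-3s/16)$, so

$$\frac{w_{\rm run}}{w_{\rm coord}}\le\frac{(2s+3)(1-3s/16)}{\nu}\le\frac{1681}{384\,\nu}<\frac{4.4}\nu.$$

**A.4. Proof of Claim 4.** Write ${\rm kl}(\varepsilon,\theta)$ for the divergence between Bernoulli distributions. For fixed $z>1$, ${\rm kl}(\varepsilon,z\varepsilon)/\varepsilon\to z-1-\log z$ as $\varepsilon\to0$.

*The constants.* Let $\beta=1-1/y$. By (10), $\log y=\beta(1+\log r)$. Since $\beta<\log y<y-1$, we have $1<r<y$. The function $t\mapsto t(y-\log t)$ increases on $[1,y]$, so $\rho>y$. Also $\rho\to1$ as $y\to1$, so by continuity $\rho$ takes every value above 1. Substitution gives

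$$J=\beta(\rho-r),\qquad (1-r+r\log r)-(r-1)(y-1)=y-\rho. \tag{15}$$

*Coordinated audits.* By (13), $w_{\rm coord}\ge L/{\rm kl}(\varepsilon,\mu)$. For the converse, choose a county uniformly at random for each draw $X$, and multiply together the factors

$$(1-X_+)\frac{1-\varepsilon}{1-\mu}+X_+\frac\varepsilon\mu.$$

Confirm when the product reaches $1/\alpha$. Under (1) the product is a nonnegative supermartingale, so the audit is conservative. By Wald's identity its workload is at most $\{L+\log((1-\varepsilon)/(1-\mu))\}/{\rm kl}(\varepsilon,\mu)$. Hence $\varepsilon w_{\rm coord}\to L/K$.

*An autonomous audit that attains (12).* Replace all taints by their positive parts, which preserves (1). Set

$$s_0=(y-1)\varepsilon,\qquad d=\frac{\log y}{s_0},\qquad j=\frac{1-d\varepsilon}{s_0}>0,\qquad a=r\varepsilon.$$

A *modified run* draws $X_0,X_1,\dots$ and ends at the first $i\ge0$ for which

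$$i\ge jX_0+d(X_1+\cdots+X_i).$$

We show that if the draws have mean $\theta>a$, a modified run never ends with chance at least $\theta-a$. The function

$$\Phi(s)=\int_0^de^{s(j-u)}\,du=\frac{e^{sj}(1-e^{-sd})}{s}$$

is convex. Using $e^{s_0d}=y$,

$$\frac{\Phi'(s_0)}{\Phi(s_0)}=j+\frac d{y-1}-\frac1{s_0}=0,\qquad \Phi(s_0)=\frac{e^{1-d\varepsilon}}{y\varepsilon}=\frac1a.$$

So $\Phi\ge1/a$ everywhere. In particular $d=\Phi(0)\ge1/a$, so $\theta d>1$, and there is $s>0$ with $s=\theta(1-e^{-sd})$. For that $s$, $\theta e^{-sj}=1/\Phi(s)\le a$.

By convexity of the exponential,

$$\mathbb Ee^{s(1-dX)}\le e^s\{1-\theta(1-e^{-sd})\}=e^s(1-s)\le1.$$

Thus $\exp\{s(i-dX_1-\cdots-dX_i)\}$ is a nonnegative supermartingale. By its maximal inequality, given $X_0$ the run ends with chance at most

$$e^{-sjX_0}\le1-X_0(1-e^{-sj}).$$

So it never ends with chance at least $\theta(1-e^{-sj})\ge\theta-a$.

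Let each county round $L/\{C(\mu-a)\}$ at random and perform that many modified runs. As in A.2, the audit is conservative. Under the forecast, Wald's identity bounds the mean length of a modified run by $1+\varepsilon(j+1)/(1-d\varepsilon)$, which tends to $1/\beta$. By (15), for every $C$,

$$\limsup_{\varepsilon\to0}\varepsilon w_{\rm aut}\le\frac{L}{\beta(\rho-r)}=\frac LJ.$$

*No autonomous audit does better.* Fix $C$ and $\eta\in(0,1/2)$, and let $\varepsilon$ be small. Consider a conservative autonomous audit with workload $w$. We may assume $\varepsilon w\le A\equiv L/J+1$. Constants in $O(\cdot)$ depend only on $y$. Terms $o(1)$ tend to zero with $\varepsilon$, uniformly over audits.

Condition on the seed. Let $w_c$ be the conditional expected number of draws in county $c$ under the forecast. Let $e^{-h_c}$ be the conditional chance that the county passes when its taints are Bernoulli$(y\varepsilon)$. Put $k={\rm kl}(\varepsilon,y\varepsilon)=O(\varepsilon)$. By (13), applied to that county alone,

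$$h_c\le kw_c. \tag{16}$$

Call the county *light* if $\varepsilon w_c\le\eta$. For a light county, let $t_c$ be the number of draws it makes when every taint is 0. Let $F$ be the event that it sees a nonzero taint, and let $p=1-(1-\varepsilon)^{t_c}$ be the chance of $F$ under the forecast. Then

$$w_c\ge\sum_{0\le i<t_c}(1-\varepsilon)^i=p/\varepsilon.$$

So $p\le\eta$ and $t_c$ is finite. Also $w_c\ge(1-p)t_c$, so $t_c\le2w_c$.

Let $\Lambda$ be the county's likelihood ratio of Bernoulli$(y\varepsilon)$ to Bernoulli$(\varepsilon)$ when it stops. Then $\mathbb E_Q\Lambda=e^{-h_c}$ and $\mathbb E_Q\log\Lambda=-kw_c$. Off $F$, $\log\Lambda=-t_c\ell$, where

$$\ell=\log\frac{1-\varepsilon}{1-y\varepsilon}\ge(y-1)\varepsilon.$$

For every $b>0$, $\Lambda\ge b\{1+\log(\Lambda/b)\}$. Use $b=r$ on $F$ and $b=1$ off $F$, and take expectations:

$$1-e^{-h_c}\le rkw_c+p(1-r+r\log r)-(r-1)(1-p)t_c\ell.$$

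Here $1-r+r\log r\ge0$, $p\le\varepsilon t_c$ and $1-p\ge1-\eta$. By (15), the right side is at most

$$rkw_c-(\rho-y)\varepsilon t_c+O(\eta)\varepsilon w_c.$$

Moreover, $h_c\le1-e^{-h_c}+h_c^2/2$, and $h_c^2=O(\eta)\varepsilon w_c$ by (16). Since $rk/\varepsilon\to J$,

$$h_c+(\rho-y)\varepsilon t_c\le\{J+O(\eta)+o(1)\}\,\varepsilon w_c. \tag{17}$$

For a county that is not light, define $t_c=0$. Then (17) holds for it too, by (16) and $r>1$.

Now choose a county $I$ uniformly at random, independently of the seed. Give it Bernoulli$(\theta')$ taints, with $\theta'=\{y+C(\rho-y)\}\varepsilon$. Give every other county Bernoulli$(y\varepsilon)$ taints. Whatever $I$ is, the statewide mean is $\mu$, so (1) holds.

The expected number of counties that are not light is at most $A/\eta$. So the event $G$ that $I$ is light has probability $q\ge1-A/(\eta C)$.

A light county passes if its first $t_c$ taints are 0. Hence on $G$, given the seed and $I$, all counties pass with chance at least $e^{-V}$, where

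$$V=\sum_ch_c+t_I\log\frac1{1-\theta'}\ge0.$$

Average over $I$ and the seed, using $t_c\le2w_c$ and (17):

$$\begin{aligned}\mathbb EV&=\mathbb E\sum_c\Big[h_c+(1+o(1))\Big(\rho-y+\frac yC\Big)\varepsilon t_c\Big]\\&\le\{J+O(\eta)+O(1/C)+o(1)\}\,\varepsilon w.\end{aligned}$$

Take $\eta=C^{-1/2}$ with $C$ large, so that $q>0$. Jensen's inequality, conditional on $G$, gives $\alpha\ge q\exp(-\mathbb EV/q)$. That is, $\mathbb EV\ge q(L+\log q)$. Let $\varepsilon\to0$ and then $C\to\infty$. Since $q\to1$, this gives the lower bound in (12).

*The size of the price.* The convex function $z-1-\log z$ lies above its tangent at $y$, so

$$K\ge\beta\rho-\log y=\beta(\rho-1-\log r)>\beta(\rho-r)=J.$$

In the other direction, (7) gives $\varepsilon w_{\rm run}\to L/B$, where $B=\rho-\sqrt{2\rho-1}$. By (12), $J\ge B$. As functions of $\rho$, both $K$ and $B$ vanish at 1 together with their first derivatives, and for $\rho\ge1$,

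$$\frac{K''}{B''}=\frac{(2\rho-1)^{3/2}}{\rho^2}\le\frac{3\sqrt3}4.$$

Hence $K/J\le K/B\le3\sqrt3/4<1.3$.
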